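# The Exact Hardness Behind the Learnability Dichotomy for Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Valeriote showed that the solution sets of conjunctive queries on a finite structure are efficiently learnable when an associated variety is congruence modular, and are otherwise at least as hard to predict as propositional formulas. We bring the negative half of this dichotomy to its optimal form. Every non-modular structure is as hard as branching programs, and one four-element structure is no harder. The dichotomy therefore holds if and only if branching programs are unpredictable with membership queries. We prove a parallel equivalence for the uniform distribution on Boolean subcubes. Both results follow from one embedding theorem, which also gives algebraic conditions for being as hard as nondeterministic branching programs, span programs, and general circuits. Each of these bounds is attained.

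**Keywords:** computational learning theory, conjunctive queries, branching programs, product distributions, universal algebra

## 1. Introduction

We first describe the learning problems under study, then what is known about them, and then our results.

### 1.1. Overview

A finite relational structure $\mathbf B$ determines a learning problem $\mathcal C_{\rm CQ}(\mathbf B)$. The target is an unknown conjunctive query, and the learner must predict which tuples satisfy it on $\mathbf B$. Chen and Valeriote (2019) located the boundary between the easy and the hard problems of this kind, assuming that propositional formulas are hard to predict.

Their theorem leaves open how hard the hard problems are, what the weakest sufficient assumption is, and whether hardness persists when the coordinates of an example are independent. Two structures illustrate the range of behaviour.

**Example 1** *On $\{0,1\}$, take the two singleton relations and the ternary Horn clauses. The quantified variables of a query can stand for the gates of an arbitrary circuit.*

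**Example 2** *Let $\mathbf B_=$ have universe $\{0,1,\mathsf o,\mathsf c\}$ and the single relation*
$$\{(x,u,v)\in\{\mathsf o,\mathsf c\}\times\{0,1\}^2 : x=\mathsf o\text{ or }u=v\}.$$
*An atom is a switch between $u$ and $v$, which $x$ opens or closes. Evaluating a query amounts to testing connectivity in an undirected graph.*

We show that the second example is an easiest problem on the hard side of the dichotomy.

### 1.2. Related Previous Work

Dalmau (1999) classified the two-element structures, and Dalmau and Jeavons (2003) brought in polymorphisms. The algorithms of Bulatov et al. (2007) and Idziak et al. (2010), with the theorem of Barto (2018), give learnability whenever the polymorphism algebra generates a congruence modular variety.

The closest work is that of Chen and Valeriote (2019). Building on Bova et al. (2013), they reduced formula prediction to every remaining problem. They also showed that structures with a Taylor polymorphism are no harder than circuits, and that the others are as hard as circuits with existentially quantified inputs. We know of no later strengthening of these lower bounds. Bulín and Kompatscher (2023) study query length on the learnable side. The results of ten Cate and Dalmau (2022) concern a different problem, in which the structure is part of the example.

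Comparing prediction problems through complexity classes goes back to Pitt and Warmuth (1990). For constraint satisfaction, Larose and Tesson (2009) related the types of tame congruence theory to hardness for $\mathsf{NL}$, $\mathsf{Mod}_p\mathsf L$ and $\mathsf P$. Our levels are modelled on theirs, but the conditions must differ, since order constraints and linear equations are learnable on their own.

### 1.3. Contributions

Our main theorem replaces formulas by branching programs in the Chen–Valeriote dichotomy and shows that no harder problem can take their place (Theorem 9). It also gives hardness under a fixed product distribution. In both settings the resulting assumption is necessary as well as sufficient. One consequence is that the dichotomy follows from sufficiently strong hardness of general circuits, with no restriction on depth (Corollary 12).

Theorem 10 identifies further levels of hardness. In particular, it determines $\mathcal C_{\rm CQ}(\mathbf B)$ up to equivalence whenever the variety admits the unary or the semilattice type. A short additional argument answers the first open question of Chen and Valeriote, in terms of reducibility (Theorem 13).

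The main difficulty is to answer membership queries. The learner may assign unintended values to the variables that serve as constants, and so evaluate the target in an unintended structure. Chen and Valeriote control this by replicating subformulas at each disjunction, which requires logarithmic depth. We construct a definable closure operation that is needed only at the inputs and at the output, so the computation between them may have any shape.

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$, and $1_I$ for the characteristic vector of $I\subseteq[m]$. A relation is *reflexive* if it contains every constant tuple.

### 2.1. Concept Learning

We use the model of Angluin and Kharitonov (1995). A concept is a set of $n$-tuples over a fixed finite alphabet. As usual, the arity $n$ is known, and the size of a concept name is at least $n$.

A predictor receives $n$, a bound $s$ on the size of the target's name, and $\epsilon>0$. It may ask membership queries and draw labelled examples from an unknown distribution. It then receives one unlabelled example from that distribution. Without further queries, it must guess the label with error probability at most $\epsilon$. A problem is *predictable* if some predictor does this in time polynomial in $s$, $n$ and $1/\epsilon$.

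We use two weaker requirements. A problem over $\{0,1\}$ is *uniformly predictable* if this can be done for the uniform distribution. A problem is *predictable on subcubes* if it can be done for the uniform distribution on each set $S_1\times\dots\times S_n$ with all $|S_i|\in\{1,2\}$. Membership queries remain unrestricted.

### 2.2. Problems

Structures have finite universes and finite signatures. Conjunctive queries are formed from atoms and equalities using $\wedge$ and $\exists$. In $\mathcal C_{\rm CQ}(\mathbf B)$, a conjunctive query names its set of solutions on $\mathbf B$. The structure $\mathbf B^*$ is $\mathbf B$ expanded by all singleton unary relations $U_b$.

We compare these problems with the prediction problems for the following devices. The last column is the class computed by devices of polynomial size.

| Problem | Devices | Class |
|---|---|---|
| $\mathcal C_{\rm BP}$ | deterministic branching programs | $\mathsf L/\mathrm{poly}$ |
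| $\mathcal C_{\rm NBP}$ | nondeterministic branching programs | $\mathsf{NL}/\mathrm{poly}$ |
| $\mathcal C_{{\rm SP}_p}$ | span programs over $\mathbb Z_p$, $p$ prime | $\mathsf{Mod}_p\mathsf L/\mathrm{poly}$ |
| $\mathcal C_{\rm CIRC}$ | circuits of fan-in two | $\mathsf P/\mathrm{poly}$ |
| $\mathcal C_{\exists\rm CIRC}$ | circuits with some inputs existentially quantified | $\mathsf{NP}/\mathrm{poly}$ |

A span program consists of a target vector and vectors labelled by literals. It accepts when the vectors with true labels span the target (Karchmer and Wigderson, 1993). The first four kinds of device can be complemented at polynomial cost (Immerman, 1988; Szelepcsényi, 1988; Buntrock et al., 1992).

Formulas have branching programs of linear size. Hence the hypotheses used by Chen and Valeriote imply that $\mathcal C_{\rm BP}$ is not predictable. If factoring Blum integers is intractable, it is not even uniformly predictable (Kharitonov, 1993). We also use the following sharpening of a result of Williams (2025).

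**Theorem 1** *(Shalunov, 2025, Corollary 1.3) A function computed by a circuit of size $t$ has a branching program of size $2^{O(\sqrt{t\log t})}$.*

## 3. Reducibility and Hardness

This section introduces the reductions (Section 3.1), the algebraic conditions (Section 3.2), and a model of computation that covers all five kinds of device (Section 3.3).

### 3.1. Oracular pwm-reducibility

We write $\mathcal C\le\mathcal C'$ if there is an *oracular pwm-reduction* in the sense of Chen and Valeriote (2019). It has three parts, each of which may depend on $s$ and $n$:

1. A map $g$ on concept names, with polynomial growth in size.
2. A polynomial-time map $f$ on examples, such that $x$ belongs to the concept $u$ exactly when $f(x)$ belongs to $g(u)$.
3. A polynomial-time algorithm that answers membership queries for $g(u)$ using membership queries for $u$.

The relation $\le$ is transitive, and predictability passes from $\mathcal C'$ to $\mathcal C$ (their Propositions 2 and 3). We write $\equiv$ for reducibility in both directions.

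**Proposition 2** *Let $\mathcal C$ be a problem in the table above, and suppose that $\mathsf{CSP}(\mathbf B^*)$ lies in its class. Then $\mathcal C_{\rm CQ}(\mathbf B)\le\mathcal C$. If $\mathcal C$ is uniformly predictable, then $\mathcal C_{\rm CQ}(\mathbf B)$ is predictable on subcubes.*

**Proof** Encode elements of $B$ by bit strings of a fixed length. Deciding whether a string encodes a solution of a given query reduces to $\mathsf{CSP}(\mathbf B^*)$ in logarithmic space, so this task has devices of polynomial size. Fixing the bits of the query gives $g$, and the encoding gives $f$. A membership query is rejected if it encodes no tuple, and is otherwise decoded and passed on.

For the second claim, $O(\log(n/\epsilon))$ examples reveal the subcube with probability at least $1-\epsilon/2$. Identify it with a Boolean cube. Substituting constants and literals into the device gives a device for the restricted concept, and we apply the uniform predictor with error $\epsilon/2$. ∎

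### 3.2. Algebras and Varieties

Let $\mathbb A(\mathbf B)$ be the algebra of polymorphisms of $\mathbf B$, and let $\mathcal V$ be the variety it generates. Put $\mathbb A^*=\mathbb A(\mathbf B^*)$, and let $\mathcal V^*$ be its variety. The algebras in $\mathcal V^*$ are idempotent, and each finite one is a homomorphic image of a subalgebra of a finite power of $\mathbb A^*$. Every nonempty relation compatible with $\mathbb A^*$ is definable by a conjunctive query on $\mathbf B^*$ (Geiger, 1968; Bodnarchuk et al., 1969).

**Definition 3** *A* load *is a structure $\mathbf N$ with distinguished elements $0\ne1$, whose relations are reflexive and whose non-constant endomorphisms are automorphisms.*

Each of our problems is paired with a *standard load*. These satisfy the definition, since a non-constant map on two elements is its own inverse and the endomorphisms of $\mathbf N_p$ are affine maps.

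| Load $\mathbf N$ | Universe | Relation | Problem $\mathcal C_{\mathbf N}$ |
|---|---|---|---|
| $\mathbf N_=$ | $\{0,1\}$ | none | $\mathcal C_{\rm BP}$ |
| $\mathbf N_\le$ | $\{0,1\}$ | $x\le y$ | $\mathcal C_{\rm NBP}$ |
| $\mathbf N_p$ | $\mathbb Z_p$ | $x-y+z=w$ | $\mathcal C_{{\rm SP}_p}$ |
| $\mathbf N_\wedge$ | $\{0,1\}$ | $x\wedge y\le z$ | $\mathcal C_{\rm CIRC}$ |
| $\mathbf N_\exists$ | $\{0,1\}$ | $u=v$ or not $x=y=z$ | $\mathcal C_{\exists\rm CIRC}$ |

**Definition 4** *A* switch *of $\mathbf B$ is a triple $(\mathbb D,O,\mathbb T)$, with $\mathbb D,\mathbb T\in\mathcal V^*$ finite, $\emptyset\ne O\subsetneq D$ and $|T|\ge2$, such that*
$$\{(x,u,v)\in D\times T^2: x\in O\text{ or }u=v\}$$
*is a subuniverse of $\mathbb D\times\mathbb T^2$. We say that $\mathbf B$* switches *a load $\mathbf N$ if, for some switch, $\mathbf N$ is a retract of a structure $\mathbf T$ compatible with $\mathbb T$.*

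Switches are the very special pentagons of Opršal (2018), in different notation. A structure switches $\mathbf N_=$ exactly when it has a switch.

**Proposition 5** *If $\mathcal V$ admits the unary type, then $\mathbf B$ switches $\mathbf N_\exists$. If $\mathcal V$ admits the unary or the semilattice type, then $\mathbf B$ switches $\mathbf N_\wedge$.*

**Proof** We use the following known facts (Hobby and McKenzie, 1988, Theorems 9.6 and 9.8; Szendrei, 1992; Valeriote, 2009). The first hypothesis is equivalent to the absence of a Taylor polymorphism, and implies that $\mathcal V^*$ contains an algebra on $\{0,1\}$ whose operations are projections. The second implies that $\mathcal V^*$ contains an algebra on $\{0,1\}$ whose operations are conjunctions of variables.

Take this algebra as both $\mathbb D$ and $\mathbb T$, and let $O=\{0\}$. Projections preserve every relation. Conjunction preserves both $x\wedge y\le z$ and the relation "$x=0$ or $u=v$". ∎

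The next lemma lets a single variable control a switch, which is what makes product distributions possible. Freese and Valeriote (2009) localize failures of modularity in a similar way.

**Lemma 6** *If $(\mathbb D,O,\mathbb T)$ is a switch, then there is a switch $(\mathbb D',O',\mathbb T)$ in which $\mathbb D'$ is a subalgebra of $\mathbb A^*$.*

**Proof** After taking preimages, we may assume that $\mathbb D\le(\mathbb A^*)^r$. Suppose that $r>1$. If $O$ and $D$ have different projections to the first coordinate, those projections give the required switch.

Otherwise, choose $d\in D\setminus O$. By idempotence, the elements of $D$ with first coordinate $d_1$ form a subalgebra. It meets both $O$ and $D\setminus O$, and it embeds in $(\mathbb A^*)^{r-1}$. Restrict the switch to it and use induction on $r$. ∎

### 3.3. Programs over a Load

An *$\mathbf N$-program* $P$ on inputs $\xi_1,\dots,\xi_n$ consists of:

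- a finite set of nodes, including terminals $w_0$ and $w_1$;
- *constraints*, which are atoms on the nodes in the signature of $\mathbf N$;
- *contacts* $(\ell,w,w')$, where $\ell$ is a literal and $w,w'$ are nodes.

For $\xi\in\{0,1\}^n$, a *$\xi$-labelling* maps the nodes to $N$, satisfies the constraints, and gives equal values to the two nodes of every contact whose literal is false. Put $P(\xi)=1$ if some $\xi$-labelling sends $(w_0,w_1)$ to $(0,1)$, and $P(\xi)=0$ otherwise. A program is *monotone* if it has no negated literals. It then computes a monotone function.

**Proposition 7** *For each standard load $\mathbf N$, every device of $\mathcal C_{\mathbf N}$ has an equivalent $\mathbf N$-program of polynomial size.*

**Proof** *Branching programs.* Use the states as nodes, with the start as $w_0$ and the rejecting sink as $w_1$. A transition $w\to w'$ taken when $\ell$ holds becomes the contact $(\neg\ell,w,w')$. The enabled transitions form a forest with one tree per sink. The terminals therefore lie in different trees exactly on accepted inputs.

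*Nondeterministic branching programs.* Take a device for the complement, with start $w_1$ and accepting state $w_0$. Replace an arc $w\to w'$ labelled $\ell$ by a constraint $w\le w''$ and a contact $(\neg\ell,w'',w')$, where $w''$ is new. An unlabelled arc becomes $w\le w'$. The required labelling exists exactly when there is no accepting path.

*Span programs.* Take a device for the complement, with target $e$ and vectors $a_j$ labelled $\ell_j$. It rejects exactly when some vector $y$ has $\langle e,y\rangle=1$ and $\langle a_j,y\rangle=0$ for all true $\ell_j$. Use nodes for the entries of $y$. Compute the inner products by repeated addition, with $w_0$ serving as zero. Let $w_1$ be the node for $\langle e,y\rangle$, and join the node for $\langle a_j,y\rangle$ to $w_0$ by a contact labelled $\neg\ell_j$.

*Circuits* (compare Dalmau, 1999). Take a circuit for the complement with negations only at the inputs. Its gates are nodes, its output is $w_0$, and $w_1$ is new. A gate $w=x\wedge y$ gives the constraint $x\wedge y\le w$. A gate $w=x\vee y$ gives $x\wedge x\le w$ and $y\wedge y\le w$. An input literal $\ell$ at node $w$ gives the contact $(\neg\ell,w,w_1)$. Among the labellings with $w_1=1$, the true gate values form the least one.

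*Existential circuits.* When $(w_0,w_1)=(0,1)$, the relation of $\mathbf N_\exists$ supplies not-all-equal constraints. With the two constants and auxiliary nodes, these express every gate (Schaefer, 1978). Require the output to equal $w_1$. For the node $w$ of an unquantified input $\xi_i$, add the contacts $(\xi_i,w,w_0)$ and $(\neg\xi_i,w,w_1)$. ∎

We remove negations using the slice functions of Berkowitz (1982), which Dachman-Soled et al. (2009) applied to hardness of learning.

**Proposition 8** *For every $\mathbf N$-program $P$ on $n\ge1$ inputs there is a monotone $\mathbf N$-program $P'$ of polynomial size, on inputs $(\xi,\zeta)\in\{0,1\}^n\times\{0,1\}^{2n^2}$, such that*
$$P'(\xi,\zeta)=\begin{cases}0&\text{if }|\xi|+|\zeta|<n^2,\\ P(\xi)&\text{if }|\xi|+|\zeta|=n^2,\\ 1&\text{if }|\xi|+|\zeta|>n^2,\end{cases}$$
*where $|\cdot|$ denotes Hamming weight.*

**Proof** A monotone formula gives a network of contacts, using series connection for $\vee$ and parallel connection for $\wedge$. The network forces its ends to be equal when the formula is false, and allows any pair of values when it is true. Threshold functions have monotone formulas of polynomial size (Valiant, 1984).

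On inputs of weight $n^2$, the literal $\neg\xi_i$ holds exactly when at least $n^2$ of the other bits are $1$. Replace each contact labelled $\neg\xi_i$ by the network for this threshold. Join $w_0$ to $w_1$ by the network for "weight at least $n^2$". Join $w_1$ to a new node $w_1'$ by the network for "weight greater than $n^2$". The new terminals are $w_0$ and $w_1'$.

Below weight $n^2$, the terminals are forced to be equal. At weight $n^2$, the program acts as $P$. Above it, reflexivity allows us to label all original nodes $0$ and to label $w_1'$ with $1$. ∎

## 4. Main Theorems

We now state the results and derive them from the material in Sections 5–8.

**Theorem 9** *Let $\mathbf B$ be a finite relational structure.*

- *If $\mathcal V$ is congruence modular, then $\mathcal C_{\rm CQ}(\mathbf B)$ is learnable in polynomial time from improper equivalence queries, and is predictable.*
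- *Otherwise, $\mathcal C_{\rm BP}\le\mathcal C_{\rm CQ}(\mathbf B)$. Moreover, $\mathcal C_{\rm CQ}(\mathbf B)$ is not predictable on subcubes unless $\mathcal C_{\rm BP}$ is uniformly predictable.*

*The second item is optimal. It applies to $\mathbf B_=$, for which $\mathcal C_{\rm CQ}(\mathbf B_=)\equiv\mathcal C_{\rm BP}$, and this problem is predictable on subcubes if and only if $\mathcal C_{\rm BP}$ is uniformly predictable.*

**Proof** The first item is the known positive half of Theorem 14 of Chen and Valeriote (2019). If $\mathcal V$ is not congruence modular, then $\mathbf B$ switches $\mathbf N_=$ by Theorem 18, and Theorem 10 applies. The claims about $\mathbf B_=$ follow from those two theorems and Proposition 19. ∎

**Theorem 10** *Let $\mathbf N$ be a standard load, and suppose that $\mathbf B$ switches $\mathbf N$.*

1. *We have $\mathcal C_{\mathbf N}\le\mathcal C_{\rm CQ}(\mathbf B)$.*
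2. *If $\mathcal C_{\rm CQ}(\mathbf B)$ is predictable on subcubes, then $\mathcal C_{\mathbf N}$ is uniformly predictable.*
3. *The converses of both items hold if $\mathsf{CSP}(\mathbf B^*)$ lies in the class of $\mathcal C_{\mathbf N}$. Such a structure $\mathbf B$ exists for each $\mathbf N$.*

**Proof** Given a device on $n$ inputs, form $P$ and $P'$ by Propositions 7 and 8. The function computed by $P'$ is not constant, so Theorem 15 supplies a query $\phi_{P'}$. This query computes $P'$ on a fixed subcube $\{a_0,a_1\}^{n+2n^2}\times\{\bar c\}$. Any membership query to $\phi_{P'}$ can be answered with a bounded number of evaluations of $P'$, and each evaluation needs at most one query to the device.

For item 1, send $\xi$ to the point of the subcube that represents $(\xi,\zeta)$, where $\zeta$ consists of $n^2-|\xi|$ ones followed by zeros.

For item 2, choose $\zeta$ uniformly among the strings of that weight. By Stirling's formula there is an absolute constant $c>0$ with
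$$2^{-2n^2}\binom{2n^2}{n^2-j}\ge\frac cn\qquad(0\le j\le n).$$
So when $\xi$ is uniform, each point $(\xi,\zeta)$ has at most $n/c$ times its uniform probability.

Run the subcube predictor with error bound $c\epsilon/n$. Draw its examples uniformly from the subcube and label them by simulated membership queries. When it asks for its challenge, request $\xi$ and supply the point representing $(\xi,\zeta)$. The resulting error is at most $\epsilon$.

Item 3 follows from Propositions 2 and 19. ∎

These theorems refine the trichotomy of Chen and Valeriote as follows.

**Corollary 11** *Every finite structure $\mathbf B$ falls into exactly one of the following cases.*

1. *$\mathcal V$ is congruence modular. Then $\mathcal C_{\rm CQ}(\mathbf B)$ is predictable.*
2. *$\mathcal V$ is not congruence modular, and omits the unary and semilattice types. Then $\mathcal C_{\rm BP}\le\mathcal C_{\rm CQ}(\mathbf B)$. Also $\mathcal C_{\rm NBP}\le\mathcal C_{\rm CQ}(\mathbf B)$ if $\mathbf B$ switches $\mathbf N_\le$, and $\mathcal C_{{\rm SP}_p}\le\mathcal C_{\rm CQ}(\mathbf B)$ if it switches $\mathbf N_p$.*
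3. *$\mathcal V$ admits the semilattice type and omits the unary type. Then $\mathcal C_{\rm CQ}(\mathbf B)\equiv\mathcal C_{\rm CIRC}$.*
4. *$\mathcal V$ admits the unary type. Then $\mathcal C_{\rm CQ}(\mathbf B)\equiv\mathcal C_{\exists\rm CIRC}$.*

**Proof** The cases are disjoint by Proposition 5 and Theorem 18. In case 3 there is a Taylor polymorphism, so $\mathsf{CSP}(\mathbf B^*)\in\mathsf P$ (Bulatov, 2017; Zhuk, 2017). In every case $\mathsf{CSP}(\mathbf B^*)\in\mathsf{NP}$. Now apply Proposition 5 and Theorems 9 and 10. ∎

Example 1 falls into the third case. By Proposition 19, the middle class of the earlier trichotomy contains problems equivalent to each of $\mathcal C_{\rm BP}$, $\mathcal C_{\rm NBP}$, $\mathcal C_{{\rm SP}_p}$ and $\mathcal C_{\rm CIRC}$.

**Corollary 12**

1. *Congruence modularity characterizes the predictable problems $\mathcal C_{\rm CQ}(\mathbf B)$ if and only if $\mathcal C_{\rm BP}$ is not predictable.*
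2. *It characterizes those predictable on subcubes if and only if $\mathcal C_{\rm BP}$ is not uniformly predictable.*
3. *If the first characterization fails, then arbitrary circuits of size $t$ can be predicted in time $2^{O(\sqrt{t\log t})}\,\mathrm{poly}(1/\epsilon)$. If the second fails, this holds for the uniform distribution.*
4. *If one-way functions exist, then no problem in cases 3 and 4 of Corollary 11 is predictable on subcubes.*

**Proof** Items 1 and 2 follow from Theorem 9. For item 3, run the predictor for branching programs with the size bound of Theorem 1. For item 4, one-way functions yield pseudorandom functions (Håstad et al., 1999; Goldreich et al., 1986). Hence circuits are not uniformly predictable, and Proposition 5 and Theorem 10 apply. ∎

For instance, both characterizations hold if, for some $\delta>0$, there are pseudorandom functions on $n$ bits that have circuits of size $n^{2-\delta}$ and resist attacks of time $2^{\delta n}$. Indeed, a predictor running in time $2^{o(n)}$ would distinguish them from random functions. The classical conversion of circuits to formulas has size $2^{O(t/\log t)}$ (Paterson and Valiant, 1976), so it does not yield this conclusion from the earlier dichotomy.

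Chen and Valeriote asked for evidence that their division by Taylor polymorphisms separates problems of different difficulty. For reducibility, the question has an exact answer.

**Theorem 13** *The following are equivalent:*

1. *$\mathcal C_{\rm CQ}(\mathbf B')\le\mathcal C_{\rm CQ}(\mathbf B)$ for some $\mathbf B$ with a Taylor polymorphism and some $\mathbf B'$ without one.*
2. *$\mathcal C_{\exists\rm CIRC}\le\mathcal C_{\rm CIRC}$.*
3. *$\mathsf{NP}\subseteq\mathsf P/\mathrm{poly}$.*

**Proof** A structure with a Taylor polymorphism has $\mathcal C_{\rm CQ}(\mathbf B)\le\mathcal C_{\rm CIRC}$, with equivalence in Example 1. So items 1 and 2 are equivalent by Corollary 11.

Assume item 2. A language in $\mathsf{NP}$ has existential circuits $u_n$ of polynomial size. Composing $g(u_n)$ with a circuit for $f$ decides the language on inputs of length $n$.

Assume item 3. Then the evaluation problem for existential circuits has circuits of polynomial size. Fixing the bits of the concept name gives $g$, and examples and queries are passed on unchanged. ∎

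## 5. Normalizing Lattice Terms

This section provides one term that produces distributivity in finitely many lattices at once. The idea of passing to an interval that witnesses non-distributivity comes from Chen and Valeriote (2019, Theorem 18). We need in addition that a single generator can still affect the value of the term.

**Lemma 14** *Consider finitely many families $(\alpha_x)_{x\in X}$, each indexed by a finite nonempty set and taking values in a finite lattice. Suppose that one of them is not constant. Then there is a lattice term $\tau(y,z_1,\dots,z_k)$ such that:*

1. *for every family and every $\bar z\in X^k$, the elements $\tau(\alpha_x,\alpha_{z_1},\dots,\alpha_{z_k})$, for $x\in X$, generate a distributive sublattice;*
2. *for some family and some $\bar z\in X^k$ that lists all of $X$, these elements are not all equal.*

**Proof** Write $M(\tau,\bar z)$ for the generated sublattice. Let $\|\tau\|$ be its largest size over all families and all $\bar z$. The term $y$ has $\|y\|\ge2$. Choose $\tau$ with $\|\tau\|\ge2$ as small as possible. Item 2 holds after adding dummy variables.

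Suppose that some $M=M(\tau,\bar z)$ is not distributive. Put
$$d(a,b,c)=(a\wedge b)\vee(a\wedge c),\qquad d'(a,b,c)=a\wedge(b\vee c).$$
We always have $d\le d'$. Choose $a,b,c\in M$ with $d<d'$. For each unary polynomial $p$ of $M$, let $\hat p(y)=(p(y)\vee d)\wedge d'$.

The intersection of the kernels of the maps $\hat p$ is preserved by unary polynomials, so it is a congruence of $M$. It separates $d$ from $d'$, as the identity polynomial shows. It therefore cannot identify all the generators of $M$. Fix $p$ such that $\hat p$ is not constant on the generators.

Express $a$, $b$, $c$ and the constants of $p$ by lattice terms in the generators. Replace the $j$th generator in these expressions by $\tau(z_j',\bar z)$, where $z_j'$ is a new variable. This turns $\hat p(\tau(y,\bar z))$ into a term $\tau'(y,\bar z,\bar z')$ with $\|\tau'\|\ge2$.

Now take any family and any values of $\bar z$ and $\bar z'$. The lattice $M(\tau',\bar z\bar z')$ lies in an interval
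$$[\,d(a',b',c'),\ d'(a',b',c')\,]$$
of $M(\tau,\bar z)$, where $a',b',c'\in M(\tau,\bar z)$. If this interval contains the top of $M(\tau,\bar z)$, then $a'$ is the top, and both endpoints equal $b'\vee c'$. So the interval is a singleton or a proper subset of $M(\tau,\bar z)$. Hence $\|\tau'\|<\|\tau\|$, a contradiction. ∎

## 6. Hardness From a Switch

We now prove the embedding theorem. It holds for every load, and it does not require $\mathbf B$ to have constants or to be a core.

**Theorem 15** *Suppose that $\mathbf B$ switches a load $\mathbf N$. There are distinct $a_0,a_1\in B$ and a tuple $\bar c\in B^q$ with the following property. For every monotone $\mathbf N$-program $P$ on $m$ inputs that computes a non-constant function, there is a conjunctive query $\phi_P$ on $\mathbf B$, of arity $m+q$ and polynomial size, such that:*

1. *$(a_{\xi_1},\dots,a_{\xi_m},\bar c)$ satisfies $\phi_P$ if and only if $P(\xi)=1$;*
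2. *one polynomial-time algorithm, independent of $P$, decides whether any given tuple in $B^{m+q}$ satisfies $\phi_P$, using a bounded number of evaluations of $P$.*

We begin by describing all the structures in which a learner can cause the program to be evaluated.

Fix $(\mathbb D,O,\mathbb T)$ and $\mathbf T$ as in Definition 4, with $\mathbb D\le\mathbb A^*$ by Lemma 6. Fix homomorphisms $\iota:\mathbf N\to\mathbf T$ and $\iota':\mathbf T\to\mathbf N$ with $\iota'\iota=\mathrm{id}$. Choose $\mathbb E\le(\mathbb A^*)^r$ and a surjective homomorphism $\eta:\mathbb E\to\mathbb T$. The relations $\eta^{-1}(R^{\mathbf T})$ and
$$\{(x,u,v)\in D\times E^2: x\in O\text{ or }\eta(u)=\eta(v)\}$$
are nonempty and compatible with $\mathbb A^*$. They are therefore defined by conjunctive queries on $\mathbf B^*$.

In these queries, replace each atom $U_b(y)$ by $y=\pi_b$, where $\pi=(\pi_b)_{b\in B}$ is a tuple of new free variables. We obtain queries $\rho_R(\pi,\bar u)$ and $\sigma(\pi,x,u,v)$ on $\mathbf B$. Here $u$, $v$ and the entries of $\bar u$ are $r$-tuples of variables.

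For $\pi\in B^B$ and nonempty $X\subseteq B$, let $W$ be the set of $u\in B^r$ satisfying
$$\bigwedge_R\rho_R(\pi,u,\dots,u)\ \wedge\ \bigwedge_{x\in X}\sigma(\pi,x,u,u).\tag{1}$$
Call $\kappa=(\pi,X)$ a *context* if $W\neq\emptyset$. There are finitely many contexts. In each, the queries $\rho_R$ define a structure $\mathbf W_\kappa$ on $W$ in the signature of $\mathbf N$. For $x\in X$, the query $\sigma$ defines a binary relation $S_x$ on $W$. All these relations are reflexive, by (1).

For a reflexive relation $\gamma\subseteq W^2$, define
$$\operatorname{cl}(\gamma)=\bigcap\{\ker h : h\text{ is a homomorphism }\mathbf W_\kappa\to\mathbf N\text{ with }\gamma\subseteq\ker h\}.$$
This is a closure operator, and its values are equivalence relations. Also put
$$G=\{(e(0),e(1)): e\text{ is a homomorphism }\mathbf N\to\mathbf W_\kappa\},\qquad \gamma^\sharp=\operatorname{cl}(G\cap\gamma).$$
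The relation $G$ is reflexive, because constant maps are homomorphisms.

**Lemma 16**

1. *The relations $\gamma^\sharp$ form a lattice $L_\kappa$ under inclusion, with meet $(\gamma\cap\delta)^\sharp$ and join $(\gamma\circ\delta)^\sharp$. Each member is fixed by $\sharp$ and by $\operatorname{cl}$.*
2. *A single conjunctive query defines $\gamma^\sharp$ in $(\mathbf W_\kappa,\gamma)$, for all contexts $\kappa$ and all reflexive $\gamma$.*
3. *In some context, the family $\alpha_x=S_x^\sharp$, for $x\in X$, is not constant.*

**Proof** (1) The map $\sharp$ is monotone. Applying $\operatorname{cl}$ to $G\cap\gamma\subseteq G\cap\gamma^\sharp\subseteq\gamma^\sharp$ shows that it is idempotent. The formula for the meet follows. For the join, note that $\gamma\circ\delta$ contains $\gamma$ and $\delta$, and lies in every equivalence relation that contains both.

(2) The canonical query of $\mathbf N$, with $0$ and $1$ free, defines $G$. So it suffices to define $\operatorname{cl}$.

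List all triples $(\kappa',\gamma',(u',v'))$ in which $\kappa'$ is a context, $\gamma'$ is reflexive, and $(u',v')\in\operatorname{cl}(\gamma')$. For each triple, take the canonical query $\psi(u,v)$ stating that some homomorphism from $(\mathbf W_{\kappa'},\gamma')$ sends $(u',v')$ to $(u,v)$.

Evaluate these queries in any $(\mathbf W_\kappa,\gamma)$. Each defines a reflexive relation, since constant maps are homomorphisms. Each also defines a subset of $\operatorname{cl}(\gamma)$. To see this, let $e$ be a homomorphism witnessing $\psi(u,v)$, and let $h:\mathbf W_\kappa\to\mathbf N$ have $\gamma\subseteq\ker h$. Then $\gamma'\subseteq\ker(he)$, so $h(u)=he(u')=he(v')=h(v)$.

Conversely, every pair in $\operatorname{cl}(\gamma)$ satisfies the query of its own triple. The relational product of all the listed queries contains each factor, by reflexivity, and lies in $\operatorname{cl}(\gamma)$, by transitivity. It therefore defines $\operatorname{cl}(\gamma)$.

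(3) Take $\pi=\mathrm{id}$ and $X=D$. Then $\eta^{-1}(\iota(N))\subseteq W\subseteq E$. Choose $e:N\to W$ with $\eta e=\iota$, and let $h$ be the restriction of $\iota'\eta$ to $W$. Both maps are homomorphisms, and $he=\mathrm{id}$.

If $x\in O$, then $S_x=W^2$, so $(e(0),e(1))\in\alpha_x$. If $x\in D\setminus O$, then $S_x\subseteq\ker h$, so $(e(0),e(1))\notin\alpha_x$. ∎

Apply Lemma 14 to the families $(\alpha_x)_{x\in X}$ of all contexts, and fix the resulting term $\tau$.

The free variables of $\phi_P$ are $x_1,\dots,x_m$, followed by $\pi$, by $z_1,\dots,z_k$, and by two $r$-tuples $u,v$. An assignment to them determines the set $X=\{x_1,\dots,x_m,z_1,\dots,z_k\}$. If $\kappa=(\pi,X)$ is a context, it also determines the elements
$$y_i=\tau(\alpha_{x_i},\alpha_{z_1},\dots,\alpha_{z_k})\in L_\kappa\qquad(i\in[m]).$$

Call a map $\lambda$ from the nodes of $P$ to $W$ *admissible* if it satisfies the constraints in $\mathbf W_\kappa$ and has $(\lambda(w),\lambda(w'))\in y_i$ for each contact $(\xi_i,w,w')$. Let
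$$Q=\{(\lambda(w_0),\lambda(w_1)):\lambda\text{ is admissible}\}.$$
This relation is reflexive. The query $\phi_P$ will state that $u,v\in W$ and $(u,v)\in Q^\sharp$.

By Lemma 16, each $y_i$ has a definition of bounded size from the relations of $\mathbf W_\kappa$ and $S_{x_i},S_{z_1},\dots,S_{z_k}$, and the same definition works in every context. Hence $Q$, and then $Q^\sharp$, have definitions with $O(|P|)$ atoms and variables that work in every context.

In the definition of $Q^\sharp$, replace each variable by an $r$-tuple and each atom by the corresponding query $\rho_R$ or $\sigma$. Restrict every such tuple, including $u$ and $v$, by (1), writing the conjunction over $X$ as a conjunction over the variables $x_i$ and $z_j$. The result is $\phi_P$. It has $O(m|P|)$ atoms, and it is false when $W$ is empty.

**Lemma 17** *For every assignment that determines a context $\kappa$, we have in $L_\kappa$*
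$$Q^\sharp=\bigvee_{I:\,P(1_I)=1}\ \bigwedge_{i\in I}y_i .$$

**Proof** The sets $I$ and $J$ below are nonempty, because $P$ is monotone and not constant.

Suppose that $P(1_I)=1$, as witnessed by a labelling $\lambda$, and put $\nu=\bigwedge_{i\in I}y_i$. Take a pair $(e(0),e(1))\in G\cap\nu$, where $e:\mathbf N\to\mathbf W_\kappa$. If $h:\mathbf W_\kappa\to\mathbf N$ has $\nu\subseteq\ker h$, then the endomorphism $he$ identifies $0$ and $1$, so it is constant. As $\nu=\operatorname{cl}(\nu)$, it follows that $e(N)^2\subseteq\nu$.

The map $e\lambda$ is therefore admissible. At a contact with $i\in I$, its two values are related by $\nu\subseteq y_i$, and at any other contact they are equal. Thus $G\cap\nu\subseteq Q$, and so $\nu=\nu^\sharp\subseteq Q^\sharp$.

Next suppose that $P(1_{[m]\setminus J})=0$, and put $\mu=\bigvee_{i\in J}y_i$. Take a pair $(e(0),e(1))\in G\cap Q$, witnessed by an admissible map $\lambda$. Let $h:\mathbf W_\kappa\to\mathbf N$ have $\mu\subseteq\ker h$. Then $h\lambda$ is a $1_{[m]\setminus J}$-labelling with terminal values $he(0)$ and $he(1)$.

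If these values differed, $he$ would be an automorphism, and $(he)^{-1}h\lambda$ would witness $P(1_{[m]\setminus J})=1$. So they are equal for every such $h$. Thus $G\cap Q\subseteq\operatorname{cl}(\mu)=\mu$, and so $Q^\sharp\subseteq\mu$.

We have shown that
$$\bigvee_{P(1_I)=1}\ \bigwedge_{i\in I}y_i\ \le\ Q^\sharp\ \le\ \bigwedge_{P(1_{[m]\setminus J})=0}\ \bigvee_{i\in J}y_i .$$
The outer terms are disjunctive and conjunctive normal forms of the same monotone function, so they agree in every distributive lattice. By the choice of $\tau$, the $y_i$ lie in a distributive sublattice of $L_\kappa$. ∎

**Proof (Theorem 15)** For item 1, take the context $(\pi,X)$ and the tuple $\bar z$ given by Lemma 14(2). Choose $a_0,a_1\in X$ such that the relations $\beta_j=\tau(\alpha_{a_j},\alpha_{z_1},\dots,\alpha_{z_k})$ satisfy $\beta_1\not\subseteq\beta_0$. Choose $(u,v)\in\beta_1\setminus\beta_0$, and let $\bar c=(\pi,\bar z,u,v)$.

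Since $\bar z$ lists $X$, every tuple $(a_{\xi_1},\dots,a_{\xi_m},\bar c)$ determines this same context, with $y_i=\beta_{\xi_i}$. If $P(\xi)=1$, the support of $\xi$ contributes $\beta_1$ to the join in Lemma 17, so $(u,v)\in Q^\sharp$. If $P(\xi)=0$, every set $I$ in that join contains some $i$ with $\xi_i=0$. Then $Q^\sharp\subseteq\beta_0$, so $(u,v)\notin Q^\sharp$.

For item 2, the algorithm stores the finitely many contexts, with their lattices and families. It rejects unless $u,v\in W$. Otherwise it computes the $y_i$ and, for each $\nu\in L_\kappa$, the set $I(\nu)=\{i:\nu\le y_i\}$. We claim that
$$Q^\sharp=\bigvee\{\nu\in L_\kappa:P(1_{I(\nu)})=1\}.$$
Each $\nu$ on the right lies below a meet occurring in Lemma 17. Conversely, each meet occurring there is such a $\nu$, by monotonicity. So $|L_\kappa|$ evaluations of $P$ determine $Q^\sharp$, and hence the answer. ∎

## 7. Switches From Non-Congruence Modularity

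The next theorem is essentially known from work on pentagons (McGarry, 2009; Bova et al., 2013; Opršal, 2018). We give a proof of the form that we need.

**Theorem 18** *The variety $\mathcal V$ fails to be congruence modular if and only if $\mathbf B$ has a switch.*

**Proof** We use the criterion of Day (1969). In the free algebra $\mathbb F$ of a variety on generators $a,b,c,d$, put
$$\beta=\mathrm{Cg}((a,d),(b,c)),\quad\gamma=\mathrm{Cg}((a,b),(c,d)),\quad\alpha=\mathrm{Cg}(b,c)\vee(\beta\wedge\gamma).$$
The variety is congruence modular exactly when $(a,d)\in\alpha$. The terms that witness this are idempotent, so $\mathcal V$ is congruence modular exactly when $\mathcal V^*$ is.

A switch gives a congruence of $\mathbb D\times\mathbb T$ strictly below the kernel of the first projection. Its join with the kernel of the second projection is the full relation. As the two kernels meet trivially, the modular law fails.

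Conversely, suppose that $(a,d)\notin\alpha$ in the finite free algebra $\mathbb F$ of $\mathcal V^*$. The algebra $\mathbb D=\mathbb F/\beta$ is generated by $x=a/\beta$ and $y=b/\beta$. The algebra $\mathbb E=\mathbb F/\gamma$ is generated by $u=a/\gamma$ and $v=d/\gamma$. The image of $\mathbb F$ in $\mathbb D\times\mathbb E$ contains $\{x,y\}\times\{u,v\}$. By idempotence it contains $D\times\{u,v\}$, and then all of $D\times E$.

Since $\beta\wedge\gamma\le\alpha\le\beta$, the congruence $\alpha$ corresponds to a family $(\alpha_z)_{z\in D}$ of congruences of $\mathbb E$. This family is *compatible*, meaning that $\{(z,e,e'):(e,e')\in\alpha_z\}$ is a subuniverse of $\mathbb D\times\mathbb E^2$. Also $(u,v)\in\alpha_y\setminus\alpha_x$.

Constant families are compatible. Compatible families are closed under pointwise meets, and also under pointwise joins, since these are relational products of bounded length. Put $\theta=\alpha_x\wedge\alpha_y$, and choose a congruence $\theta'\le\alpha_y$ that covers $\theta$. The compatible family $(\alpha_z\vee\theta)\wedge\theta'$ takes only the values $\theta$ and $\theta'$. Its value is $\theta$ at $x$ and $\theta'$ at $y$.

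Let $O$ be the set of $z$ at which the value is $\theta'$. Choose a $\theta'$-class that is not a $\theta$-class. It is a subalgebra by idempotence, and we let $\mathbb T$ be its quotient by $\theta$. Then $(\mathbb D,O,\mathbb T)$ is a switch. ∎

## 8. Structures That Attain the Bounds

For a standard load $\mathbf N$, let $\mathbf B_{\mathbf N}$ have universe $N\sqcup\{\mathsf o,\mathsf c\}$. Its relations are those of $\mathbf N$ together with
$$S=\{(x,u,v)\in\{\mathsf o,\mathsf c\}\times N^2:x=\mathsf o\text{ or }u=v\}.$$
For $\mathbf N_=$, this is the structure $\mathbf B_=$ of Example 2.

**Proposition 19** *The structure $\mathbf B_{\mathbf N}$ switches $\mathbf N$, and $\mathsf{CSP}(\mathbf B_{\mathbf N}^*)$ lies in the class of $\mathcal C_{\mathbf N}$. If $\mathbf N\neq\mathbf N_\exists$, then $\mathbf B_{\mathbf N}$ has a Taylor polymorphism.*

**Proof** The sets $\{\mathsf o,\mathsf c\}$ and $N$ are projections of $S$, so they are subuniverses. With $O=\{\mathsf o\}$, they form the required switch.

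Given an instance, merge the variables joined by equalities, and reject if their required sorts or constants conflict. Set every control variable to $\mathsf o$ unless it is fixed to $\mathsf c$. Each $S$-atom now disappears or becomes an equality, and we merge again. These steps take logarithmic space (Reingold, 2008).

What remains is an instance of $\mathsf{CSP}(\mathbf N^*)$. For the five loads, this is respectively a check for conflicting constants, directed non-reachability, solvability of a linear system over $\mathbb Z_p$, Horn satisfiability, and a problem in $\mathsf{NP}$. Each lies in the stated class; for linear systems, see Buntrock et al. (1992).

For the last claim, take a symmetric idempotent polymorphism of $\mathbf N$. Use the sum of $p+1$ arguments for $\mathbf N_p$, and binary conjunction otherwise. On $\{\mathsf o,\mathsf c\}$, let it return $\mathsf o$ unless all arguments are $\mathsf c$. On tuples that mix the two sorts, let it return $0$. The extension is a symmetric idempotent polymorphism of arity at least two, and hence a Taylor polymorphism. ∎

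## 9. Open Issues

In the second case of Corollary 11, our lower bounds are matched only when $\mathsf{CSP}(\mathbf B^*)$ is known to lie in the corresponding class. We do not know whether the standard loads that $\mathbf B$ switches always determine the difficulty of $\mathcal C_{\rm CQ}(\mathbf B)$.

It also remains to classify the problems under the uniform distribution on all of $B^n$, where the boundary is different. For example, add a third element, lying in no relation, to the structure of Example 1. A query that constrains $k$ free variables then holds with probability at most $(2/3)^k$. Unless the constant answer $0$ is accurate enough, we have $k=O(\log(1/\epsilon))$. Changing single coordinates of a positive example reveals these $k$ variables, and $3^k$ membership queries determine the concept. So this non-modular structure is predictable under that distribution.
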